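\documentclass[twocolumn,aps]{revtex4-2}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\CW}{\mathcal{W}}
\newcommand{\nrm}[1]{\lVert #1\rVert}
\newcommand{\tb}{\theta^{\mathrm{bond}}}

\begin{document}

\title{The Percolative Breakdown of Dropout Viewed from a Fixed State}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dropout trains a neural network through randomly chosen subnetworks, which may fail to connect the input to the output.
Devlin and Sanders (2025) showed that if such subnetworks produce no update, then the expected displacement of the parameters is at most a constant times the crossing probability times the sum of the step sizes.
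We give a simpler proof of their theorem.
It averages a single update at a fixed, deterministic state, where their two assumptions merge into one inequality.

We also shorten the arguments that apply the theorem to dropconnect and to networks without biases.
Finally, a similar one-step average, taken from layer to layer, gives a short proof of their phase transition for dropconnect and determines the critical probability, which they left open.
\end{abstract}

\maketitle

\section{Introduction}

Neural Networks (NNs) are a basic tool of machine learning, and are usually fitted to data by Stochastic Gradient Descent (SGD).
A common safeguard against overfitting is \emph{dropout}, which hides a random set of neurons~\cite{Hinton} or weights~\cite{Wan} during each step.
The variant that hides weights is called \emph{dropconnect}.

Whether a graph can still be crossed after random deletions is the subject of \emph{percolation theory}~\cite{BH}.
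Devlin and Sanders~\cite{DS} brought this question to dropout.
Their main theorem says that an NN which is rarely crossed stays close to its initialisation, unless it is trained for a very long time.

The purpose of this paper is to reach that conclusion with less work.
In particular:
\begin{itemize}
\item Section~\ref{sec:prelim} sets up the model, including an independence convention that is implicit in~\cite{DS}.
\item Section~\ref{sec:perc} bounds the crossing probability of dropconnect and locates its phase transition.
\item Section~\ref{sec:break} treats the main theorem of~\cite{DS}, here Theorem~\ref{thm:main}, and its applications.
\end{itemize}
All proofs are collected in the appendices, and none uses a result of~\cite{DS}.
The proof of Theorem~\ref{thm:main} does not depend on Section~\ref{sec:perc}.

We should be clear about the size of the gain.
The original proof of Theorem~\ref{thm:main} is already elementary, and ours shares its use of the triangle inequality.
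What we remove is its pathwise identity for the updates and its calculation with conditional expectations.
The supporting results also lose an induction over the layers, a recursion for the crossing probability, and a relative entropy estimate.

\subsection{Previews of the results}

Fix the parameters $w$ and a dropout pattern $a$, and let $h(a,w)$ be the mean length of the filtered gradient estimate.
The assumptions of~\cite{DS} say that $h\leq M$ always, and that $h=0$ when $a$ leaves no path.
In other words,
\begin{equation}
h(a,w)\leq M\,\ind\{a\text{ leaves a path}\}.
\end{equation}
The right-hand side does not involve $w$, and its mean over $a$ is $M\theta$, where $\theta$ is the crossing probability.
A step of size $\alpha_t$ thus has mean length at most $M\theta\alpha_t$, wherever it starts.
Adding up the steps gives Theorem~\ref{thm:main}.

For the phase transition, consider $n$ hidden layers of width $W(n)\sim\sqrt{c\log n}$.
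The critical deletion probability of dropconnect is placed in the interval $[e^{-4/c},e^{-1/c}]$ in~\cite{DS}.
Corollary~\ref{cor:threshold} shows that it equals $e^{-1/c}$.

\section{Preliminaries}\label{sec:prelim}

The model below is that of~\cite{DS}.
All maps are jointly measurable, and $\nrm{\cdot}$ is the Euclidean norm.

\subsection{Deep learning}

\begin{definition}[Feedforward NN]
An NN with $L$ hidden layers is the map $F(x,w):=z_{L+1}$, where $z_0:=x$ and
\begin{equation}
z_\ell:=\sigma_\ell(A_\ell z_{\ell-1}+b_\ell),\qquad 1\leq \ell\leq L+1.
\end{equation}
The activations $\sigma_\ell:\mathbb{R}\to\mathbb{R}$ act coordinatewise.
The vector $w$ lists all weights $A_\ell$ and biases $b_\ell$, and ranges over a Euclidean space $\CW$.
\end{definition}

The coordinates of $z_\ell$ are the values of the \emph{neurons} of layer $\ell$.
Each entry of $A_\ell$ corresponds to a directed edge from layer $\ell-1$ to layer $\ell$.
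The NN has \emph{width} $W$ if every layer has $W$ neurons.

\subsection{Dropout}

A \emph{filter} is a vector $a\in\CW$ with entries in $\{0,1\}$.
It \emph{retains} the edges whose entry is $1$.
We write $\odot$ for the coordinatewise product.

\begin{definition}[Dropout SGD]\label{def:sgd}
Take deterministic step sizes $\alpha_t\geq0$, a gradient estimate $g$, and independent filters $f_t$ with a common law $\lambda$.
Dropout SGD is the recursion
\begin{equation}\label{eq:sgd}
w_{t+1}=w_t-\alpha_t\,f_t\odot g(f_t\odot w_t,\xi_t),
\end{equation}
where each sample $\xi_t$ is \emph{fresh}, that is, independent of the pair $(f_t,w_t)$.
\end{definition}

One usually also asks that $g$ be unbiased, meaning that $\E\, g(\cdot,\xi_t)=\nabla R$ for some objective $R$.
We will not need this.

\begin{remark}
Freshness is not written out in~\cite{DS}, but the proof there relies on it when it bounds an expectation conditional on $(f_t,w_t)$ by an unconditional moment.
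Without some such convention the theorem is false; see Proposition~\ref{prop:sharp}.
One could instead impose the assumptions conditionally on $(f_t,w_t)$.
Our proof covers that reading too; see Remark~\ref{rem:conditional}.
\end{remark}

\subsection{Percolation theory}

\begin{definition}[Crossing probability]
Let $\Gamma$ be the set of filters that retain a directed path from layer $0$ to layer $L+1$.
The crossing probability is $\theta:=\lambda(\Gamma)=\Prob(f_t\in\Gamma)$.
\end{definition}

In the notation of~\cite{DS}, $a\in\Gamma$ means $\mathcal{C}(G(F(\cdot,a)))\neq\emptyset$.
Dropconnect deletes edges independently with probability $p$, and so is a form of bond percolation.
For width $W$, we denote its crossing probability by $\tb(p,W,L)$.

\section{Related literature}

\subsection{Percolation and drift}

Percolation on these layered graphs, with growing depth, was introduced in~\cite{DS}.
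That paper observes that the numbers of neurons reached in successive layers form a Markov chain with binomial transitions.
It applies a Chernoff bound to keep the chain above $W/2$, and suggests studying hitting times to close the resulting gap.
We use the same chain, but follow an exponential moment instead.
This technique comes from drift analysis~\cite{Hajek,Lengler}; our part is the choice of moment and the one-step estimate.

Pontlevy and de Vico Fallani~\cite{PV} also study percolation on layered networks.
Their threshold concerns the giant component of an undirected graph of fixed depth, which is a different regime from ours.

\subsection{Convergence of dropout}

For a fixed architecture, Senen-Cerda and Sanders~\cite{SS} prove convergence of dropout by stochastic approximation methods.
Theorem~\ref{thm:main} instead lets the architecture grow along with the training time.
We know of no earlier proof of it besides the one in~\cite{DS}.

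The closest analogue we know is due to Liu et al.~\cite[Lemma~B.2]{Liu}, who study clustering with missing data.
They bound the displacement of SGD in terms of the probability that a sample contributes a gradient, assuming bounded gradients and a constant step size.
They too combine the triangle inequality with the independence of the next sample.
Averaging over fresh noise at a fixed state is a standard device, and we claim no novelty for it.

\section{Percolation Theory for Dropconnect}\label{sec:perc}

We begin with two bounds on the crossing probability.
The upper bound appears in~\cite{DS}, and is the only one needed in Section~\ref{sec:break}.

\begin{proposition}\label{prop:bond}
For $p\in(0,1)$ and $W,L\geq1$,
\begin{align}
\tb(p,W,L)&\leq(1-p^{W^2})^{L+1},\label{eq:upper}\\
\tb(p,W,L)&\geq1-e(L+2)(eW)^Wp^{W^2}.\label{eq:lower}
\end{align}
\end{proposition}

Both bounds contain $p^{W^2}$, whereas the lower bound in~\cite{DS} contains $p^{W^2/4}$.
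As a result, the critical and noncritical scalings can be settled together.

\begin{corollary}[Critical probability]\label{cor:threshold}
Let $p\in(0,1)$ and suppose that $W(n)^2/\log n\to c\in[0,\infty]$.
Put $p_c:=e^{-1/c}$, read as $0$ if $c=0$ and as $1$ if $c=\infty$.
\begin{enumerate}
\item[i.] If $p<p_c$, then $\tb(p,W(n),n)\to1$.
\item[ii.] If $p>p_c$, then $\tb(p,W(n),n)\to0$.
\end{enumerate}
\end{corollary}

\section{Breakdown of Dropout from a Fixed State}\label{sec:break}

We now turn to training.
Consider any sequence $(F_n)$ of NNs, each trained by dropout SGD.
A superscript $(n)$ marks the objects belonging to $F_n$, and $\theta(n)$ is its crossing probability.

\subsection{The percolation problem}

The two assumptions of~\cite[Section~V]{DS} are a first moment bound and the absence of updates when there is no path.

\begin{assumption}\label{ass:moment}
There is an $M\in(0,\infty)$ such that $\E\nrm{g^{(n)}(w,\xi^{(n)}_t)}\leq M$ for all $n$, $t$ and $w\in\CW^{(n)}$.
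\end{assumption}

\begin{assumption}\label{ass:zero}
For all $n$, $t$, $w\in\CW^{(n)}$, and $a\notin\Gamma^{(n)}$ in the support of $\lambda^{(n)}$, we have $a\odot g^{(n)}(a\odot w,\xi^{(n)}_t)=0$ almost surely.
\end{assumption}

\begin{theorem}[Devlin and Sanders~\cite{DS}]\label{thm:main}
Under Assumptions~\ref{ass:moment} and~\ref{ass:zero}, for every $n$ and every number of steps $T(n)\in\mathbb{N}$,
\begin{equation}\label{eq:main}
\E\nrm{w^{(n)}_{T(n)}-w^{(n)}_0}\leq M\theta(n)\sum_{t=0}^{T(n)-1}\alpha^{(n)}_t.
\end{equation}
\end{theorem}

The constant is that of Assumption~\ref{ass:moment}, so it does not depend on $n$.
The architectures, filter laws and initialisations are arbitrary.

\subsubsection{The case of dropconnect}

Inserting~\eqref{eq:upper} recovers the training times that were shown to be insufficient in~\cite{DS}.

\begin{corollary}\label{cor:dropconnect}
In Theorem~\ref{thm:main}, let $F_n$ have $n$ hidden layers and width $W(n)$, and use dropconnect with $p\in(0,1)$.
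Put $u_n:=np^{W(n)^2}$.
Then
\begin{equation}\label{eq:dropconnect}
\E\nrm{w^{(n)}_{T(n)}-w^{(n)}_0}\leq Me^{-u_n}\sum_{t=0}^{T(n)-1}\alpha^{(n)}_t.
\end{equation}
If $u_n\to\infty$ and $\alpha^{(n)}_t=\alpha/(t+1)^\rho$ with $\alpha>0$, then this tends to $0$ in each of the following cases:
\begin{enumerate}
\item[i.] $0\leq\rho<1$ and $T(n)=O(e^{\kappa u_n})$ for some $0<\kappa<1/(1-\rho)$;
\item[ii.] $\rho=1$ and $T(n)=O(\exp(e^{\kappa u_n}))$ for some $0<\kappa<1$.
\end{enumerate}
\end{corollary}

\subsubsection{Discussion}

\paragraph{Where the proof becomes simpler.}
The proof in~\cite{DS} applies the assumptions along the random trajectory, one after the other.
It inserts a crossing indicator into each update, conditions on $(f_t,w_t)$, extracts the indicator again, and bounds the remaining conditional moment.

Both assumptions, however, concern deterministic $w$.
Each must therefore be transferred to the random point $w_t$; for instance, the null set in Assumption~\ref{ass:zero} may depend on $w$.
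We combine the assumptions while $w$ is still deterministic.
The resulting inequality~\eqref{eq:onestep} has no exceptional set, and a single application of Tonelli's theorem carries it to the trajectory.

\paragraph{Nothing is lost in the estimate.}
The following shows that the bound is exact in general, and that our convention on the samples cannot simply be omitted.

\begin{proposition}\label{prop:sharp}
There are examples with unbiased $g^{(n)}$, satisfying Assumptions~\ref{ass:moment} and~\ref{ass:zero}, of each of these kinds:
\begin{enumerate}
\item[i.] The samples are fresh, and~\eqref{eq:main} is an equality for all step sizes and training times.
\item[ii.] The samples depend on the filters, and~\eqref{eq:main} fails for large $n$, whatever constant replaces $M$.
\item[iii.] The samples are independent of the filters but are reused, and~\eqref{eq:main} fails in the same way.
\end{enumerate}
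\end{proposition}

Mini-batches drawn independently from a given, deterministic dataset are fresh, so part~iii does not affect them.

\subsection{Interpreting Assumption~\ref{ass:zero}}

Two settings in which Assumption~\ref{ass:zero} holds are identified in~\cite{DS}.
In both, Assumption~\ref{ass:moment} remains a separate requirement.

\subsubsection{Networks without biases}

The next lemma is obtained in~\cite{DS} through an induction showing that unreached neurons ignore the input.
We instead follow a nonzero output backwards, which produces a path directly.

\begin{lemma}\label{lem:nobias}
Suppose that $F$ has no biases and that $\sigma_\ell(0)=0$ for all $\ell$.
Let $J(w,\xi)$ be the average of a loss $\mathcal{L}(F(X,w),Y)$ over the pairs $(X,Y)$ in a mini-batch $\xi$, and suppose that $g=\nabla_wJ$.
Then Assumption~\ref{ass:zero} holds.
\end{lemma}

\subsubsection{Modified dropout}

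The modified algorithm of~\cite{DS} replaces each filter outside $\Gamma$ by the zero filter.
Assumption~\ref{ass:zero} then holds for every $g$, and $\theta$ is unchanged.
In this form, Theorem~\ref{thm:main} also covers networks with biases.

\section{Conclusion}

The percolative breakdown of dropout follows from one inequality for the mean length of an update at a fixed state.
A one-step average over the layers likewise locates the phase transition of dropconnect at $e^{-1/c}$.

We have not treated the crossing probability at $p=p_c$.
Nor have we addressed the question, raised in~\cite{DS}, of whether unmodified dropout breaks down in networks with biases.

\begin{thebibliography}{99}

\bibitem{Hinton}
G.~E. Hinton, N.~Srivastava, A.~Krizhevsky, I.~Sutskever, and R.~R. Salakhutdinov,
\emph{Improving neural networks by preventing co-adaptation of feature detectors},
arXiv:1207.0580 (2012).

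\bibitem{Wan}
L.~Wan, M.~Zeiler, S.~Zhang, Y.~LeCun, and R.~Fergus,
\emph{Regularization of neural networks using DropConnect},
Proc.\ 30th International Conference on Machine Learning (2013).

\bibitem{BH}
S.~R. Broadbent and J.~M. Hammersley,
\emph{Percolation processes I. Crystals and mazes},
Proc.\ Cambridge Philos.\ Soc.\ \textbf{53}, 629 (1957).

\bibitem{DS}
F.~Devlin and J.~Sanders,
\emph{Dropout neural network training viewed from a percolation perspective},
arXiv:2512.13853 (2025).

\bibitem{Hajek}
B.~Hajek,
\emph{Hitting-time and occupation-time bounds implied by drift analysis with applications},
Adv.\ Appl.\ Probab.\ \textbf{14}, 502 (1982).

\bibitem{Lengler}
J.~Lengler,
\emph{Drift analysis},
arXiv:1712.00964 (2017).

\bibitem{PV}
A.~Pontlevy and F.~de Vico Fallani,
\emph{Structural heterogeneity and learning in artificial neural networks},
arXiv:2612.18721 (2026).

\bibitem{SS}
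A.~Senen-Cerda and J.~Sanders,
\emph{Almost sure convergence of dropout algorithms for neural networks},
arXiv:2002.02247 (2020).

\bibitem{Liu}
H.~Liu, X.~Wang, X.~Xie, L.~Wen, and Z.~Kang,
\emph{Beyond missing rates: Rethinking incomplete multi-view clustering with protocol divergence},
arXiv:2606.04857 (2026).

\bibitem{Durrett}
R.~Durrett,
\emph{Probability: Theory and Examples}, 5th ed.\ (Cambridge University Press, 2019).

\end{thebibliography}

\onecolumngrid
\appendix

\section{An auxiliary fact}

The joint law of independent random elements $Z$ and $\xi$ is a product measure.
For any measurable $\varphi\geq0$, Tonelli's theorem therefore reads
\begin{equation}\label{eq:tonelli}
\E\,\varphi(Z,\xi)=\E\,h(Z),\qquad\text{where }h(z):=\E\,\varphi(z,\xi);
\end{equation}
see, e.g.,~\cite[Section~2.1]{Durrett}.

\section{Proofs}

\begin{proof}[Proof of Proposition~\ref{prop:bond}]
A crossing needs a retained edge in each of $L+1$ disjoint sets of $W^2$ edges.
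This gives~\eqref{eq:upper}.

For~\eqref{eq:lower}, let $N_\ell$ count the neurons of layer $\ell$ reached by a retained directed path from layer $0$, so that $N_0=W$.
Put $s:=p^{-W}/e$.
Given $N_\ell=k$, the neurons of the next layer are missed independently, each with probability $p^k$.
Hence
\begin{equation}
\E\bigl[s^{W-N_{\ell+1}}\mid N_\ell=k\bigr]=(1-p^k+sp^k)^W.
\end{equation}
For $k=0$ this equals $s^{W-k}$.
For $k\geq1$, the inequality $1+x\leq(1+1/W)\max\{W,x\}$ bounds it by
\begin{equation}
(1+sp^k)^W\leq eW^W+e(sp^k)^W=eW^W+e^{1-k}s^{W-k}\leq eW^W+s^{W-k}.
\end{equation}
So $\E\,s^{W-N_\ell}$ starts at $1$ and grows by at most $eW^W$ per layer.
Therefore
\begin{equation}
s^W\,\Prob(N_{L+1}=0)\leq\E\,s^{W-N_{L+1}}\leq e(L+2)W^W.
\end{equation}
Multiplying by $s^{-W}=e^Wp^{W^2}$ gives~\eqref{eq:lower}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
Write $W=W(n)$.
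If $p<p_c$, then $c>0$ and so $W\to\infty$.
The term subtracted in~\eqref{eq:lower} then has logarithm $W^2(1/c+\log p+o(1))\to-\infty$.
If $p>p_c$, then $c<\infty$ and $np^{W^2}=n^{1+c\log p+o(1)}\to\infty$.
Now~\eqref{eq:upper} gives $\tb(p,W,n)\leq\exp(-np^{W^2})\to0$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Fix $n$ and omit it from the notation.
For every $w\in\CW$ and every filter $a$ in the support of $\lambda$,
\begin{equation}\label{eq:onestep}
h_t(a,w):=\E\nrm{a\odot g(a\odot w,\xi_t)}\leq M\,\ind\{a\in\Gamma\}.
\end{equation}
For $a\notin\Gamma$ this is Assumption~\ref{ass:zero}, and for $a\in\Gamma$ it follows from Assumption~\ref{ass:moment} because $\nrm{a\odot v}\leq\nrm{v}$.
The triangle inequality, \eqref{eq:tonelli} with $Z=(f_t,w_t)$, and~\eqref{eq:onestep} now give, in turn,
\begin{equation}\label{eq:sum}
\E\nrm{w_T-w_0}
\leq\sum_{t=0}^{T-1}\E\nrm{w_{t+1}-w_t}
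=\sum_{t=0}^{T-1}\alpha_t\,\E\,h_t(f_t,w_t)
\leq M\theta\sum_{t=0}^{T-1}\alpha_t.
\end{equation}
\end{proof}

\begin{remark}\label{rem:conditional}
Suppose that the samples are not fresh, but that Assumptions~\ref{ass:moment} and~\ref{ass:zero} hold under the conditional law of $\xi_t$ given $(f_t,w_t)=(a,w)$.
Take the expectation in~\eqref{eq:onestep} under that law.
Both displays then hold as written, with the law of total expectation in place of~\eqref{eq:tonelli}.
\end{remark}

\begin{proof}[Proof of Corollary~\ref{cor:dropconnect}]
By~\eqref{eq:upper} we have $\theta(n)\leq e^{-u_n}$, which gives~\eqref{eq:dropconnect}.
For $T\geq1$, comparison with an integral bounds $\sum_{t=1}^Tt^{-\rho}$ by $T^{1-\rho}/(1-\rho)$ if $0\leq\rho<1$, and by $1+\log T$ if $\rho=1$.
The right-hand side of~\eqref{eq:dropconnect} is thus $O(e^{-(1-\kappa(1-\rho))u_n})$ in case~i and $O(e^{-(1-\kappa)u_n})$ in case~ii.
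\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Let $f_t$ be the all-ones filter with probability $1/n$, and the zero filter otherwise.
Then $\theta(n)=1/n$, and Assumption~\ref{ass:zero} holds for every $g$.
Let $w_0=0$ and fix a unit vector $v$.
In each example, $\E\,g(w,\xi_t)$ is a constant vector, and hence the gradient of a linear objective.

i. Take $g\equiv Mv$.
Then $\nrm{w_T}=M\sum_{t<T}\alpha_t\ind\{f_t\in\Gamma\}$, whose mean is the right-hand side of~\eqref{eq:main}.

ii. Take $\xi_t=n\ind\{f_t\in\Gamma\}$ and $g(w,\xi)=\xi v$, so that $\E\nrm{g(w,\xi_t)}=1$.
With $T=1$ and $\alpha_0=1$ we get $\E\nrm{w_1}=1$, whereas~\eqref{eq:main} would bound this by $M/n$.

iii. Let every $\xi_t$ equal a single variable $\xi$, uniform on $[1,2]$ and independent of the filters.
Take $g(w,\xi)=(\xi+n^2\ind\{w=-\xi v\})v$.
For fixed $w$ the indicator vanishes almost surely, so $\E\nrm{g(w,\xi)}=3/2$.
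Let $T=2$ and $\alpha_0=\alpha_1=1$.
With probability $n^{-2}$ both filters lie in $\Gamma$, and then $w_1=-\xi v$ and $w_2=-(2\xi+n^2)v$.
Hence $\E\nrm{w_2}\geq1$, whereas~\eqref{eq:main} would bound this by $2M/n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:nobias}]
Let $a\notin\Gamma$ and evaluate the NN with parameters $a\odot w$.
As there are no biases and $\sigma_\ell(0)=0$, a nonzero neuron in a layer $\ell\geq1$ has a retained edge from a nonzero neuron in layer $\ell-1$.
Following such edges back from a nonzero output would give a crossing.
So $F(x,a\odot w)=0$ for all $x$ and $w$.
The map $w\mapsto J(a\odot w,\xi)$ is therefore constant, and its gradient $a\odot g(a\odot w,\xi)$ is zero.
\end{proof}

\end{document}
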